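# Sharp non-degeneracy thresholds for bootstrap coverage of high-dimensional U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sup-norm confidence rectangles for the mean of a $d$-dimensional U-statistic of order two. Chen (2018) proved that the empirical, randomly reweighted and jackknife multiplier bootstraps are first-order equivalent for non-degenerate kernels. We determine how much non-degeneracy each of them needs, allowing arbitrary dependence between coordinates. Let $N$ measure the variance of the linear Hoeffding term relative to the quadratic one. The law of the sup-norm can be estimated uniformly consistently if and only if $N\gg\log^3d$. The jackknife multiplier bootstrap keeps its level under exactly this condition, and its worst-case coverage tends to zero when $N\ll\log^3d$. The other two bootstraps keep their level $1-\alpha$ if and only if $N\gg\log^2d$, so they are valid in a range where no method is consistent. For $\log d\ll N\ll\log^2d$ their worst-case coverage tends to exactly $1/2-\alpha$, and it is asymptotically at least $1/2-2\alpha$ even for bounded $N$. For Gaussian data the methods already separate under fixed non-degeneracy, when $n^{1/3}\ll\log d\ll n^{1/2}$.

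## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a law $F$ on $\mathbb R^p$. We want simultaneous confidence intervals for the $d$ coordinates of $\theta=\mathbb Eh(X_1,X_2)$, where $h$ is a symmetric kernel. Put
$$U_n=\frac1{n(n-1)}\sum_{i\ne l}h(X_i,X_l),\qquad T_n=\frac{\sqrt n}2(U_n-\theta).$$
With $X,X'$ independent from $F$, the Hoeffding components of $h$ are
$$g(x)=\mathbb Eh(x,X')-\theta,\qquad f(x,x')=h(x,x')-\theta-g(x)-g(x').$$
We measure non-degeneracy by
$$N=N(F,h)=\frac{n\sigma^2}{\max_j\mathbb Ef_j^2(X,X')},\qquad \sigma^2=\min_j\mathbb Eg_j^2(X).$$
Up to a factor close to 2, this is the smallest variance of a linear term of $T_n$ divided by the largest variance of a quadratic term.

**Example 1.1.** If $\sigma$ is bounded away from zero and the $h_j$ have bounded second moments, then $N\ge cn$. This is the basic case in Chen [5].

**Example 1.2.** Let $X$ have mean $\mu$ and unit coordinate variances. The kernel $h_j(x,x')=x_jx'_j$ estimates $\mu_j^2$. Here $N=n\min_j\mu_j^2$ is the weakest signal-to-noise ratio.

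Chen [5] showed that three bootstraps approximate the law of $T_n$ at a common rate. The jackknife multiplier bootstrap is linear in its weights. The empirical and reweighted bootstraps also contain a quadratic term, which the proofs in [5] treat as an error. This suggests two questions: *do the three methods need the same amount of non-degeneracy, and do their confidence rectangles stop covering when the approximation of the law breaks down?*

The answer to both is no. The table gives the limiting worst-case coverage at nominal level $1-\alpha$.

| Range | Law of $\lvert T_n\rvert_\infty$ estimable | Jackknife multiplier | Empirical, reweighted |
|---|---|---|---|
| $N\gg\log^3d$ | yes | $1-\alpha$ | $1-\alpha$ |
| $\log^2d\ll N\ll\log^3d$ | no | $0$ | $1-\alpha$ |
| $\log d\ll N\ll\log^2d$ | no | $0$ | $\frac12-\alpha$ |
| $N=O(\log d)$ | no | $0$ | between $\frac12-2\alpha$ and $\frac12-\alpha$ |

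Our first contribution, in Section 2, is the threshold for estimating the law. Its lower bound applies to every estimator, so no consistency theorem can reach the second row.

Our second and main contribution, in Section 3, is the last two columns. The explanation is a one-sided error. The sup-norm may fluctuate on a scale as small as $(\log d)^{-1/2}$, while the quadratic Hoeffding term can move it by $N^{-1/2}\log d$. The empirical and reweighted bootstraps reproduce that term and add a spurious cross term. The cross term can raise the norm by $N^{-1/2}\log d$, but convexity and concentration prevent it from lowering the norm by more than $N^{-1/2}(\log d)^{1/2}$. Section 4 applies the results to Example 1.2, and Section 5 contains the proofs.

*Relation to the existing literature.* Multiplier bootstrap bounds that let $\sigma$ shrink appear in [6, 20]. Imai and Koike [13] obtain Gaussian approximations without a dominant Hoeffding term; in Example 1.2 their bound requires $N\gg\log^5d$. Cai and Hu [3] treat completely degenerate kernels, with a bootstrap designed for them. For bounded sums with arbitrary covariance, Gaussian approximation holds in the sharp range $\log d=o(n^{1/3})$ [8]. All of these results justify inference by approximating a law.

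In fixed dimension, the naive bootstrap is inconsistent under degeneracy [1]. Jackknife and bootstrap methods are known to overstate the variance of higher Hoeffding terms [4, 11, 17]. That fact alone does not give coverage, as the jackknife column shows. The closest work is that of Menzel [15]. For scalar statistics of unknown degeneracy, he proves that uniformly consistent estimation of the law is impossible, and he constructs a modified, conservative procedure. Deng [9] obtains conservative inference for maxima of sums by inflating the critical value. Our results concern uninflated critical values. To our knowledge, the threshold $\log^2d$, the value $1/2-\alpha$ and the impossibility at $\log^3d$ are new.

*Notations and definitions.* We write $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_F$ for the Euclidean, maximum and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. Also $\|\xi\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|\xi|/c}\le2\}$, and $a\ll b$ means $a/b\to0$. The matrix $A^\circ$ is $A$ with its diagonal set to zero, $\mathbf 1$ is the vector of ones, and $\Phi$ is the standard normal distribution function. Constants $c,C$ do not depend on $n,d,F,h$. Throughout, $\alpha\in(0,1/2)$ is fixed and $d=d_n\to\infty$.

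## 2. Approximation of the law

Let $e_1,\dots,e_n$ be iid $N(0,1)$, independent of the data, and let $w_i=1+e_i$. Let $U_n^*$ be the U-statistic of $n$ draws with replacement from the sample. The *empirical*, *reweighted* and *jackknife multiplier* bootstraps are
$$\begin{aligned}
T_n^*&=\frac{\sqrt n}2\Big(U_n^*-n^{-2}\sum_{i,l}h(X_i,X_l)\Big),\\
T_n^\diamond&=\frac1{2\sqrt n(n-1)}\sum_{i\ne l}w_iw_l\{h(X_i,X_l)-U_n\},\\
T_n^\sharp&=\frac1{\sqrt n}\sum_ie_i\Big\{\frac1{n-1}\sum_{l\ne i}h(X_i,X_l)-U_n\Big\}.
\end{aligned}$$
Centering at $U_n$ makes $T_n^\diamond$ invariant under adding a constant to $h$. The statistic $T_n^\flat$ of [5] differs from it by $O_P(|U_n|_\infty/\sqrt n)$, which is negligible below whenever $|\theta|_\infty=O(\sigma)$.

Fix $K\ge2$ and a positive sequence $N_n$. We assume:

- **(M)** $\sigma>0$ and $N(F,h)\ge N_n$.
- **(E)** For all $j$, $\|g_j(X)\|_{\psi_1}\le K\sigma$ and $\|f_j(X,X')\|_{\psi_1}\vee\|f_j(X,X)\|_{\psi_1}\le K\sqrt n\,\sigma$.

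Condition (E) allows $N$ to stay bounded. Every theorem holds in each of the following two settings.

- **(S.1)** $F$ and $h$ are otherwise arbitrary, and $\log d=o(n^{1/22})$.
- **(S.2)** $F$ is normal, $h$ is affine in each argument, $N_n\ge\log d$ and $\log d=o(n^{1/2})$.

The exponent $1/22$ has not been optimized. Let $\mathcal P_n$ be the class of pairs $(F,h)$, with any $p$, that satisfy (M), (E) and the chosen setting.

Let $H$ be the distribution function of $|T_n|_\infty$. For $\natural\in\{*,\diamond,\sharp\}$, let $H^\natural$ be that of $|T_n^\natural|_\infty$ given the data. Define
$$\mathcal R_n=\inf_{\hat H}\sup_{\mathcal P_n}\mathbb E\sup_t|\hat H(t)-H(t)|,$$
where $\hat H$ may use both the data and the kernel. The constant estimator $1/2$ shows that $\mathcal R_n\le1/2$.

**Theorem 2.1 (Main result I: threshold for estimating the law).**

(i) *If $N_n\gg\log^3d$, then $\sup_{\mathcal P_n}\mathbb E\sup_t|H^\natural(t)-H(t)|\to0$ for all three bootstraps.*

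(ii) *If $N_n=O(\log^3d)$, then $\liminf\mathcal R_n>0$. If $N_n\ll\log^3d$, then $\mathcal R_n\to1/2$.*

Part (i) is what the two-step scheme of [5] leads one to expect. Part (ii) says that no other scheme does better.

*Remark 1 (The cost of nonlinearity).* Take $N_n=n$ in (S.2). Then the law cannot be estimated consistently once $\log d\ge cn^{1/3}$, although the data and the Hájek projection are exactly Gaussian. The linear kernel $(x+x')/2$ has no such barrier for Gaussian data, since the vectors $(X_{2i}-X_{2i-1})/\sqrt8$ are iid copies of $T_n$.

## 3. Bootstrap coverage

Let $\tau$ and $\tau^\natural$ be the $(1-\alpha)$-quantiles of $H$ and $H^\natural$. The rectangle $U_n\pm2\tau^\natural/\sqrt n$ has coverage and worst-case coverage
$$c_n^\natural(F,h)=\mathbb P(|T_n|_\infty\le\tau^\natural),\qquad \underline c_n^\natural=\inf_{\mathcal P_n}c_n^\natural(F,h).$$

### 3.1. Thresholds for nominal coverage

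**Theorem 3.1 (Main result II: coverage beyond consistency).**

(i) *We have $\underline c_n^\sharp\to1-\alpha$ if and only if $N_n\gg\log^3d$. If $N_n\ll\log^3d$, then $\underline c_n^\sharp\to0$.*

(ii) *For $\natural\in\{*,\diamond\}$, we have $\underline c_n^\natural\to1-\alpha$ if and only if $N_n\gg\log^2d$.*

(iii) *If $N_n\gg\log^2d$, then $\tau^\natural/\tau\to1$ in probability, uniformly over $\mathcal P_n$, for all three bootstraps.*

*Remark 2 (Width).* By (iii), the protection in (ii) costs nothing in width to first order. Part (iii) also shows that inflating $\tau^\sharp$ by a fixed factor, as in [9], restores its coverage when $N_n\gg\log^2d$. The other two bootstraps need no such factor.

### 3.2. Coverage below the threshold

**Theorem 3.2 (Main result III: loss of one half).** *Let $\natural\in\{*,\diamond\}$.*

(i) *If $\log d\ll N_n\ll\log^2d$, then $\underline c_n^\natural\to1/2-\alpha$.*

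(ii) *For every sequence $N_n$, $\liminf\underline c_n^\natural\ge1/2-2\alpha$. If $N_n\ll\log^2d$, then $\limsup\underline c_n^\natural\le1/2-\alpha$.*

Thus a nominal 95% rectangle has limiting worst-case coverage 45% in the range of (i).

*Remark 3 (Scope).* For $N_n=O(\log d)$ we do not know the exact limit; at the 95% level it lies between 40% and 45%. The kernels that attain $1/2-\alpha$ are specially constructed. The jackknife bootstrap, in contrast, fails in an ordinary problem, as the next section shows.

## 4. Statistical application: many squared means

Consider Example 1.2 with $\max_j|\mu_j|\le C\min_j|\mu_j|$ and $N=n\min_j\mu_j^2$.

**Corollary 4.1.**

(i) *Suppose either that $X$ is normal and $\log d=o(n^{1/2})$, or that the $X_j-\mu_j$ are uniformly subgaussian and $\log d=o(n^{1/22})$. If $N\gg\log^2d$, then $\liminf c_n^\natural\ge1-\alpha$ for $\natural\in\{*,\diamond\}$, whatever the correlations.*

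(ii) *Suppose that $X\sim N(\mu,I_d)$, all $\mu_j$ are equal, and $\log d=o(n^{1/2})$. If $2\log^3d/N\to a^2<\infty$, then $c_n^\sharp\to(1-\alpha)^{\cosh a}$. If $\log d\ll N\ll\log^3d$, then $c_n^\sharp\to0$.*

For instance, let $X\sim N(\mathbf 1,I_d)$. The non-degeneracy and subexponential moment conditions of [5] then hold with fixed constants. When $n^{1/3}\ll\log d\ll n^{1/2}$, two of the three bootstraps keep their level and the third has coverage tending to zero.

## 5. Proof of the main results

It suffices to consider an arbitrary sequence of pairs $(F,h)\in\mathcal P_n$. After rescaling $h$, assume $1\le\sigma\le2$. Put
$$L=\log d,\qquad \eta=\max_j\frac{\|f_j(X,X')\|_2}{\sqrt n}\le C\wedge\frac2{\sqrt N},\qquad \omega=\sqrt L+\eta L.$$
We use four standard facts.

- **(T1)** For martingale differences $\xi_i$ and $q\ge2$, $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ [19].
- **(T2)** A Gaussian polynomial $P$ of degree $k$ satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$ [14, Chapter 5]. Hence $\mathbb E\max_{j\le d}|P_j|\le CL^{k/2}\max_j\|P_j\|_2$ for $k\le2$.
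- **(T3)** If $u$ is $\lambda$-Lipschitz and $Z$ is standard normal, then $\operatorname{Var}u(Z)\le\lambda^2$. Also $\Phi^{-1}(\mathbb P\{u(Z)\le t+s\})\ge\Phi^{-1}(\mathbb P\{u(Z)\le t\})+s/\lambda$ for $s>0$. These are the Gaussian Poincaré and isoperimetric inequalities.
- **(T4)** If nonnegative measurable functions satisfy $u_3((x+y)/2)\ge\sqrt{u_1(x)u_2(y)}$ for all $x,y$, then $\int u_3\ge(\int u_1\int u_2)^{1/2}$. This is the Prékopa–Leindler inequality [18].

### 5.1. Reduction to a Gaussian model

Take vectors $\ell_j\in\mathbb R^D$ and symmetric $D\times D$ matrices $B_j$, for $j\le d$. Define
$$Q_j(z)=z^\top B_jz-\operatorname{tr}B_j,\qquad V_j(z)=\ell_j^\top z+Q_j(z),$$
$$V_j^\sharp(z,y)=\ell_j^\top y+2z^\top B_jy,\qquad V_j^*(z,y)=V_j^\diamond(z,y)=V_j(y)+2z^\top B_jy.$$
Let $G=|V|_\infty$ and $G^\natural=|V^\natural|_\infty$. Let $Z,Y,Y_1,Y_2,\dots$ be iid $N(0,I_D)$.

Call a pair $(F,h)$ *Gaussian* if $F$ is normal, $h$ is affine in each argument and $N\ge L$. In that case $X$ is an affine image of a standard normal vector $\chi$, and
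$$g_j=\ell_j^\top\chi,\qquad f_j=2\sqrt n\,\chi^\top B_j\chi'.\tag{1}$$

**Proposition 5.1.** *There are $\ell_j,B_j$ with $1/2\le|\ell_j|\le C$ and $|2B_j|_F\le\eta$, and numbers $\delta=\delta_n>0$ with $\delta\omega\to0$, such that the following holds. Fix $m$, and let $T^\natural_{n,1},\dots,T^\natural_{n,m}$ be conditionally independent bootstrap replicates. If the functions $\psi_n$ and their derivatives up to order three are uniformly bounded, then*
$$\mathbb E\psi_n\Big(\frac{|T_n|_\infty}\delta,\Big(\frac{|T^\natural_{n,k}|_\infty}\delta\Big)_{k\le m}\Big)-\mathbb E\psi_n\Big(\frac{G(Z)}\delta,\Big(\frac{G^\natural(Z,Y_k)}\delta\Big)_{k\le m}\Big)\to0.$$
*For Gaussian pairs one may use the coefficients in (1).*

The proof uses Lindeberg replacement for multilinear forms [16], the smooth maximum of [7], and finite partitions as in [3].

*Proof.* **Step 1: the weights.** Put $u_0=\mathbf 1/\sqrt n$ and $\varphi=f/(2\sqrt n)$. For a symmetric $n\times n$ matrix $A$, let
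$$S(A)=\frac1{2\sqrt n}\sum_{i,l}A_{il}\{h(X_i,X_l)-\theta\}=\sum_i(Au_0)_ig(X_i)+\sum_{i,l}A_{il}\varphi(X_i,X_l).$$
For the empirical bootstrap, let $w$ denote the multinomial counts and put $e=w-\mathbf 1$. Then $T_n=S(A_0)$ and $T_n^\natural=S(A^\natural)$, where
$$A_0=\frac{(\mathbf 1\mathbf 1^\top)^\circ}{n-1},\qquad A^*=\frac{ww^\top-\operatorname{diag}w}{n-1}-\frac{\mathbf 1\mathbf 1^\top}n,$$
$$A^\diamond=\frac{(ww^\top-c_w\mathbf 1\mathbf 1^\top)^\circ}{n-1},\qquad A^\sharp=\frac{(e\mathbf 1^\top+\mathbf 1e^\top-2\bar e\,\mathbf 1\mathbf 1^\top)^\circ}{n-1}.$$
Here $\bar e$ is the average of the $e_i$, and $c_w$ is the average of $w_iw_l$ over $i\ne l$. Let $e^{(k)}$ and $A_k$ belong to the $k$th replicate.

For each bootstrap, $\mathbb E\sum_ie_i^4\le Cn$, and the Gram matrix of $u_0,e^{(1)}/\sqrt n,\dots,e^{(m)}/\sqrt n$ is $I+O_P(n^{-1/2})$. For multinomial weights this holds because $\mathbf 1^\top e=0$, the Pearson statistic $|e|^2$ has mean $n-1$ and variance at most $2n$, and $\mathbb E(e^{(1)\top}e^{(2)})^2=n-1$.

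Gram–Schmidt therefore gives orthonormal vectors $u_0,\dots,u_m$ with $|u_k-e^{(k)}/\sqrt n|=O_P(n^{-1/2})$. The numbers $\lambda_i=\sum_{k=0}^m|u_{ki}|$ satisfy $\sum\lambda_i^2\le C$ and $\sum\lambda_i^4=O_P(1/n)$. Set
$$\bar A_0=u_0u_0^\top,\qquad \bar A_k=u_0u_k^\top+u_ku_0^\top+u_ku_k^\top\quad(k\ge1),$$
omitting the last term for the jackknife bootstrap. Then
$$\max_k\big\{|A_k-\bar A_k|_F+|\bar A_k-\bar A_k^\circ|_F+|\operatorname{tr}A_k|\big\}+\sum_i\lambda_i^3=O_P(n^{-1/2}).\tag{2}$$
To check (2), use $ww^\top-\mathbf 1\mathbf 1^\top=e\mathbf 1^\top+\mathbf 1e^\top+ee^\top$. Each of $c_w-1$, $\bar e$ and $\operatorname{tr}A^*=|e|^2/(n-1)-1$ is $O_P(n^{-1/2})$, and the fourth moment bounds control the diagonals.

Since $\psi_n$ is bounded, we may condition on the weights and assume that the left side of (2) is at most $C/\sqrt n$.

**Step 2: Gaussian pairs.** For iid standard normal vectors $\Gamma_1,\dots,\Gamma_n$, put
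$$W_j(A)=\sum_i(Au_0)_i\ell_j^\top\Gamma_i+\sum_{i,l}A_{il}\Gamma_i^\top B_j\Gamma_l-\operatorname{tr}A\operatorname{tr}B_j.$$
This is linear in $A$, and (T2) gives
$$\mathbb E|W(A)|_\infty\le C\omega|A|_F.\tag{3}$$
The vectors $\sum_iu_{ki}\Gamma_i$ are iid standard normal. Hence $(W(\bar A_k))_{k=0}^m$ has the law of $(V(Z),V^\natural(Z,Y_1),\dots,V^\natural(Z,Y_m))$.

For a Gaussian pair, $S_j(A)=W_j(A)+\operatorname{tr}A\operatorname{tr}B_j$, and $|\operatorname{tr}B_j|=|\mathbb E\varphi_j(X,X)|\le C$. Thus $\mathbb E|S(A_k)-W(\bar A_k)|_\infty\le C\omega/\sqrt n$. Since $\omega\le3\sqrt L=o(n^{1/4})$, the choice $\delta=n^{-1/4}$ proves the claim.

**Step 3: discretization in (S.1).** Let $\gamma=L^{11}/\sqrt n\to0$ and $\delta=\gamma^{1/4}/L$. Then $\delta\omega\to0$ and $\delta^{-3}L^8/\sqrt n\to0$.

Apply (T1) once to the linear part of $S_j(A)$, once to its centered diagonal part, and twice to its off-diagonal part. With (E) this gives $\|S_j(A)\|_q\le Cq^2(|A|_F+|\operatorname{tr}A|)$. Taking $q=L\vee2$ and using (2),
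$$\mathbb E|S(A_k)-S(\bar A_k^\circ)|_\infty\le CL^2/\sqrt n=o(\delta).$$

Choose a finite partition of $\mathbb R^p$ such that every $g_j$ and $\varphi_j$ is within $1/(nd)$ in $L^2$ of its conditional expectation given the cells of its arguments. Replace the functions by these conditional expectations. This changes $S(\bar A_k^\circ)$ by $O_P(1/n)=o_P(\delta)$ in maximum norm. It preserves centering and complete degeneracy, and it increases no $L^q$ norm.

Let $\chi(x)$ list an orthonormal basis of the centered functions that are constant on cells. Now $g_j(x)=\ell_j^\top\chi(x)$ and $\varphi_j(x,x')=\chi(x)^\top B_j\chi(x')$, with the stated bounds on $\ell_j$ and $B_j$.

**Step 4: replacement.** Replace $\chi(X_i)$ by $\Gamma_i$ in $(S(\bar A_k^\circ))_{k=0}^m$, one index at a time. Both vectors have mean zero and identity covariance. Write $x_1,\dots,x_n$ for the current arguments. The array is affine in $x_i$, with linear part
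$$\Delta_{i,kj}=(\bar A_k^\circ u_0)_i\,\ell_j^\top x_i+2\sum_{l\ne i}\bar A_{k,il}\,x_i^\top B_jx_l.$$

We have $\|x_i^\top B_jx_l\|_q\le Cq^{3/2}$. For two data arguments this follows from (E), and for two Gaussian arguments from (T2). For one of each, condition on the data argument and use $|B_j\chi(X)|^2=\mathbb E[\varphi_j^2(X,X')\mid X]$.

Since $|\bar A_{k,il}|\le\lambda_i\lambda_l$, (T1) gives $\|\Delta_{i,kj}\|_q\le C\lambda_iq^2$. Taking $q=3L$ yields $\mathbb E|\Delta_i|_\infty^3\le C\lambda_i^3L^6$.

Fix $\varepsilon>0$ and let $\beta=L/(\varepsilon\delta)$. Replace each norm $|v|_\infty$ by $\beta^{-1}\log\sum_j(e^{\beta v_j}+e^{-\beta v_j})$. This changes $\psi_n$ by at most $C\varepsilon$. The partial derivatives of the smooth maximum of orders one, two and three have absolute sums at most $1$, $2\beta$ and $6\beta^2$.

In each replacement, the Taylor terms up to order two have equal expectations. The remainders sum to at most
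$$C_\varepsilon\delta^{-3}L^2\sum_i\mathbb E|\Delta_i|_\infty^3\le C_\varepsilon\delta^{-3}L^8/\sqrt n\to0.$$
We arrive at $W(\bar A_k^\circ)$, which is within $o_P(\delta)$ of $W(\bar A_k)$ by (2) and (3). Letting $\varepsilon\to0$ completes the proof. ∎

We pass from replicates to conditional laws by a standard device; see [2]. Put
$$\pi(s)=\mathbb P\{G^\natural(Z,Y)>G(Z)+s\mid Z\}.$$

**Corollary 5.2.** (i) *For every $\varepsilon>0$,*
$$\mathbb P\{\pi(\delta)>\alpha+\varepsilon\}-o(1)\le c_n^\natural\le\mathbb P\{\pi(-\delta)>\alpha-\varepsilon\}+o(1).$$

(ii) *Let $t_n$ be deterministic and $x\in[0,1]$. If $\mathbb P(G^\natural>t_n+\delta\mid Z)\ge x-o_P(1)$, then $1-H^\natural(t_n)\ge x-o_P(1)$. If $\mathbb P(G^\natural>t_n-\delta\mid Z)\le x+o_P(1)$, then $1-H^\natural(t_n)\le x+o_P(1)$. The same holds, without conditioning, for $G(Z)$ and $H$.*

*Proof.* Let $\hat\pi$ be the conditional probability, given the data, that $|T_n^\natural|_\infty\ge|T_n|_\infty$. The coverage event contains $\{\hat\pi>\alpha\}$ and is contained in $\{\hat\pi\ge\alpha\}$.

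Let $\varrho$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\Pi=\mathbb E\Big[\varrho\Big(\frac{|T_n^\natural|_\infty-|T_n|_\infty}\delta\Big)\Bigm|X_1,\dots,X_n\Big],\qquad \Pi'=\mathbb E\Big[\varrho\Big(\frac{G^\natural(Z,Y)-G(Z)}\delta\Big)\Bigm|Z\Big].$$
Then $\Pi\le\hat\pi$ and $\Pi'\ge\pi(\delta)$. Proposition 5.1 with $\psi_n(x)=\prod_{k=1}^m\varrho(x_k-x_0)$ gives $\mathbb E\Pi^m-\mathbb E\Pi'^m\to0$ for each $m$. By polynomial approximation, $\mathbb Eu(\Pi)-\mathbb Eu(\Pi')\to0$ for every continuous $u$ on $[0,1]$. This gives the lower bound in (i).

For the upper bound, use $\varrho(\cdot+1)$. For (ii), replace $|T_n|_\infty$ and $G(Z)$ by $t_n$ in the same argument. The last assertion is the case $m=0$. ∎

### 5.2. An anti-concentration inequality

Let $J=J(y)$ be the first index with $|V_J(y)|=G(y)$. No $V_j$ is constant, so $G(Y)$ has a continuous law. By (T2),
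$$\mathbb E\max_j\big(|Q_j(Y)|+|2Z^\top B_jY|\big)\le C\eta L,\qquad \mathbb E\max_j|2B_jY|^2\le C\eta^2L.\tag{4}$$
The next lemma plays the role that Nazarov's inequality plays in [5]. Its proof is the Gaussian integration by parts familiar from density formulas in Malliavin calculus.

**Lemma 5.3.** *For all $t$ and $s>0$,*
$$\mathbb E\big[|\ell_J+2B_JY|^2\,1\{t<G(Y)\le t+s\}\big]\le Cs\omega.\tag{5}$$
*If $\eta^2L\to0$ and $\zeta=\zeta(Z,Y)=o_P(L^{-1/2})$, then*
$$\sup_t\big|\mathbb P\{G(Y)+\zeta>t\mid Z\}-\mathbb P\{G(Y)>t\}\big|\to0\quad\text{in probability}.\tag{6}$$

*Proof.* List the polynomials $\pm V_j$ as $P_k$. Put $G_\beta=\beta^{-1}\log\sum_ke^{\beta P_k}$ and $p_k=e^{\beta(P_k-G_\beta)}$. Then $\nabla G_\beta=\sum p_k\nabla P_k$, and the Laplacian satisfies
$$\Delta G_\beta=\sum p_k\Delta P_k+\beta\Big(\sum p_k|\nabla P_k|^2-|\nabla G_\beta|^2\Big)\ge\sum p_k\Delta P_k.$$
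Take a smooth nondecreasing $u$ with bounded derivative, $0\le u\le2s$, and $u'\ge1$ on $[t,t+s]$. Note that $y^\top\nabla V_j-\Delta V_j=\ell_j^\top y+2Q_j(y)$. Integration by parts gives
$$\mathbb E[u'(G_\beta)|\nabla G_\beta|^2]=\mathbb E[u(G_\beta)(Y^\top\nabla G_\beta-\Delta G_\beta)]\le2s\,\mathbb E\max_j|\ell_j^\top Y+2Q_j(Y)|\le Cs\omega.$$
Distinct polynomials agree only on null sets, so $|\nabla G_\beta|\to|\ell_J+2B_JY|$ almost surely as $\beta\to\infty$. Fatou's lemma proves (5).

Suppose $\eta^2L\to0$. By (4) and $|\ell_J|\ge1/2$, we have $\mathbb P(|\ell_J+2B_JY|<1/4)\le C\eta^2L$. Hence $\mathbb P\{t<G(Y)\le t+s\}\le C(s\sqrt L+\eta^2L)$. For (6), choose $s=o(L^{-1/2})$ with $\mathbb P(|\zeta|>s)\to0$. ∎

### 5.3. A family of least favorable kernels

Let $\nu=\lfloor\sqrt d\rfloor$ and $M=\sqrt{2\log\nu}$, so that $M^2\sim L$. Let $X$ be standard normal with coordinates indexed by $0,\dots,\nu$. Fix a finite set $\Theta\subset\mathbb R^3$. For each $(a,b,v)\in\Theta$ and $1\le j\le\nu$, give $h$ the coordinate
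$$x_j+x_j'+\frac{v(x_0+x_0')}M+\sqrt n\Big\{\frac{2ax_jx_j'}{M^3}+\frac{b(x_0x_j'+x_jx_0')}{M^2}\Big\}.\tag{7}$$
Repeat coordinates to reach dimension $d$. Since $\|N(0,1)\|_{\psi_1}<2$, condition (E) holds for large $n$. Moreover
$$N\ge\min_\Theta\big(4a^2/M^6+2b^2/M^4\big)^{-1},\tag{8}$$
so the pair is Gaussian for large $n$. The corresponding coordinate of $V(z)$ is
$$z_j+vz_0/M+a(z_j^2-1)/M^3+bz_0z_j/M^2,$$
and its cross term $2z^\top By$ is $2az_jy_j/M^3+b(z_0y_j+y_0z_j)/M^2$.

From now on, subscripts on $Z$ and $Y$ denote coordinates. Let $\kappa=\Phi^{-1}(1-1/\nu)$. For $s=\pm1$, put
$$\xi_s=M\Big(\max_{j\ge1}sZ_j-\kappa\Big),\qquad \xi_s'=M\Big(\max_{j\ge1}sY_j-\kappa\Big).$$
By classical extreme value theory, these four variables converge jointly to independent variables with the Gumbel distribution function $\Lambda(x)=\exp(-e^{-x})$.

**Lemma 5.4.** *Up to errors $o_P(1)$, with maxima over $\Theta$ and $s=\pm1$,*
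$$\begin{aligned}
M\{G(Z)-\kappa\}&=\max\{\xi_s+s(a+vZ_0)+bZ_0\},\\
M\{G^\diamond(Z,Y)-\kappa\}&=\max\{\xi_s'+s(a+vY_0)+b(Z_0+Y_0)\},\\
M\{G^\sharp(Z,Y)-\kappa\}&=\max\{\xi_s'+svY_0+bZ_0\}.
\end{aligned}\tag{9}$$
*If $\Theta=\{(a,0,0)\}$ with $a\to\infty$ and $a=o(M^2)$, the same holds with errors $o_P(a)$.*

*Proof.* Consider the second line, and fix $s$ and an element of $\Theta$. Uniformly in $j$, the $j$th coordinate of $V^\diamond$ equals $Y_j+o_P(M)$. Also $\max_jsY_j=M+o_P(M)$. Hence there are deterministic $\varepsilon_n\to0$ such that, with probability tending to one, the maximizers of $sY_j$ and of $sV_j^\diamond$ lie in
$$I_s=\{j:sY_j\ge(1-\varepsilon_n)M\}.$$
This set is independent of $Z$, and its expected size is at most $\nu^{2\varepsilon_n}$. Thus, for each $\varepsilon>0$,
$$\mathbb P\Big(\max_{j\in I_s}|Z_j|>\varepsilon M\Big)\le2\nu^{2\varepsilon_n-\varepsilon^2}\to0.$$
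Uniformly on $I_s$ we therefore have $Y_j/M=s+o_P(1)$ and $Z_j/M=o_P(1)$. Substituting these in the terms containing $a$ or $b$ gives the formula. The other two lines are proved in the same way. ∎

Let $\mathsf S$ and $\mathsf S^\natural$ be the right sides of (9) with exact Gumbel variables, and let $\bar H(x,z)=\mathbb P(\mathsf S^\natural>x\mid Z_0=z)$. This function is continuous. In $x$ it is strictly decreasing and uniformly Lipschitz.

The distribution function of $(\xi'_{+1},\xi'_{-1})$ converges uniformly, and $M\delta\to0$. Hence $\pi(\pm\delta)$ converges in law to $\bar H(\mathsf S,Z_0)$, which has no atoms. Corollary 5.2 gives, for fixed $\Theta$,
$$c_n^\natural\to\mathbb P\{\mathsf S\le q^\natural(Z_0)\},\tag{10}$$
where $q^\natural(Z_0)$ is the conditional $(1-\alpha)$-quantile of $\mathsf S^\natural$.

### 5.4. Proof of results in Section 2

*Proof of Theorem 2.1.* (i) Here $\eta L=o(L^{-1/2})$, so (4) gives $G^\natural(Z,Y)=G(Y)+o_P(L^{-1/2})$. By (6),
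$$\sup_t\big|\mathbb P(G^\natural>t\pm\delta\mid Z)-\mathbb P\{G(Y)>t\}\big|\to0\quad\text{in probability}.\tag{11}$$
Fix an integer $k$ and apply Corollary 5.2(ii) at the $i/k$-quantiles of $G(Y)$, for $0<i<k$. At these points both $H^\natural$ and $H$ tend to $i/k$. By monotonicity, $\sup_t|H^\natural-H|\le1/k+o_P(1)$. Let $k\to\infty$.

(ii) We hide a sparse signal, using the mixture construction of [10, 12]. Let the observation $(X,\tilde X)\in\mathbb R^\nu\times\mathbb R^\nu$ be normal with mean $(0,\mu/\sqrt n)$ and identity covariance, where $\mu_k\in\{0,M/\sqrt8\}$. For fixed $a>0$ and $j,k\le\nu$, let
$$h_{jk}=x_j+x_j'+2\sqrt n\,aM^{-3}(x_jx_j'-\tilde x_k\tilde x_k').$$
The kernel does not depend on $\mu$. For large $n$, (E) holds and $N\ge M^6/(8a^2)$. These pairs therefore belong to $\mathcal P_n$ for a small $a$ if $N_n=O(L^3)$, and for every $a$ if $N_n\ll L^3$. In the Gaussian model,
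$$V_{jk}=Z_j+a(Z_j^2-1)/M^3+a\zeta_k/M^3,\qquad \zeta_k=1+\mu_k^2-(\tilde Z_k+\mu_k)^2.$$

Compare $\mu=0$ with the prior under which each $\mu_k$ is nonzero independently with probability $\nu^{-3/4}$. By sufficiency of the sample mean, the $\chi^2$-divergence between the two laws of the data is
$$\{1+\nu^{-3/2}(e^{M^2/8}-1)\}^\nu-1\le\exp(\nu^{-1/4})-1\to0.$$
Call $\mu$ *typical* if it has between $\nu^{1/4}/2$ and $2\nu^{1/4}$ nonzero entries. Typical vectors have prior probability tending to one.

For $\mu=0$, we have $\max_k\zeta_k/M^2\to0$ in probability. For typical $\mu$ the limit is $1/8$, because each nonzero entry has $|\tilde Z_k+\mu_k|\le1$ with probability at least $c\nu^{-1/8}$.

In both cases $\max_k(-\zeta_k)/M^2\to1$. Indeed, the zero entries attain this value. The nonzero entries have $|\tilde Z_k|\le(1/2+o_P(1))M$ and contribute at most $1/4+1/\sqrt8+o_P(1)$.

The maxima over $j$ and $k$ separate. By Lemma 5.4,
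$$M(G-\kappa)=\max\{\xi_{+1}+a(1+r),\ \xi_{-1}\}+o_P(1),$$
where $r=0$ for $\mu=0$ and $r=1/8$ along any sequence of typical $\mu$. By Corollary 5.2(ii),
$$H(\kappa+x/M)\to\exp\{-e^{-x}(e^{a(1+r)}+1)\}.$$
At $x=17a/16$, the two limits differ by a number $b(a)>0$, and $b(a)\to1$ as $a\to\infty$. The total variation distance between the two laws of the data tends to zero. Hence, at this point, the risk of any estimator at $\mu=0$ and its average risk under the prior sum to at least $b(a)-o(1)$. Thus $\liminf\mathcal R_n\ge b(a)/2$, which proves both assertions. ∎

### 5.5. Proof of results in Section 3

The variable $\mathsf U=\mathbb P\{G(Y)>G(Z)\mid Z\}$ is uniform on $[0,1]$. The choice $\Theta=\{(0,0,0)\}$ in (10) shows that $\limsup\underline c_n^\natural\le1-\alpha$ for every $N_n$.

*Proof of Theorem 3.1.* (i) If $N_n\gg L^3$, then (11) gives $\pi(\pm\delta)=\mathsf U+o_P(1)$. So $c_n^\sharp\to1-\alpha$.

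Conversely, take $\Theta=\{(a,0,0)\}$. The distribution functions of $\mathsf S$ and $\mathsf S^\sharp$ are $\exp(-2e^{-x}\cosh a)$ and $\exp(-2e^{-x})$. By (10),
$$c_n^\sharp\to(1-\alpha)^{\cosh a}.\tag{12}$$
By (8), some $a>0$ is admissible along any subsequence on which $N_n=O(L^3)$. If $N_n\ll L^3$, every $a$ is admissible.

(ii) *Sufficiency.* Fix $y$. The map $z\mapsto G^\diamond(z,y)$ is convex and equals $G(y)$ at $z=0$. Hence $\mathbb EG^\diamond(Z,y)\ge G(y)$. The map is also Lipschitz with constant $\max_j|2B_jy|$. By (T3) and (4),
$$\mathbb E\{G(Y)-G^\diamond(Z,Y)\}_+^2\le C\eta^2L.$$
When $N_n\gg L^2$, the right side is $o(1/L)$. Applying (6) with $\zeta=-\delta-\{G(Y)-G^\diamond(Z,Y)\}_+$ gives $\pi(\delta)\ge\mathsf U-o_P(1)$. Corollary 5.2(i) yields $\liminf c_n^\natural\ge1-\alpha$.

*Necessity.* Suppose $N_n=O(L^2)$ along a subsequence, and take $\Theta=\{(a,b,-b)\}$. By (8), this is admissible for every sufficiently small $b>0$ and every fixed $a$.

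Let $a\to\infty$ in the limit (10). The terms with $s=-1$ drop out. After subtracting $a$, we are left with
$$\mathsf S=\xi,\qquad \mathsf S^\diamond=\xi'+bZ_0,$$
where $\xi,\xi'$ are independent Gumbel variables. The coverages converge too, since $\bar H(\mathsf S,Z_0)$ converges almost surely to a variable without atoms.

The resulting coverage is $\mathbb E\Lambda(x_\alpha+bZ_0)$, where $\Lambda(x_\alpha)=1-\alpha$. It equals $1-\alpha+b^2\Lambda''(x_\alpha)/2+O(b^3)$. Since $x_\alpha>0$, we have $\Lambda''(x_\alpha)<0$. The coverage is therefore below $1-\alpha$ for small $b$.

(iii) Put $G_0(y)=\max_j|\ell_j^\top y|$, and let $t_n\ge c$ be the $(1-\alpha)$-quantile of $G_0(Y)$. Since $\eta L\to0$, both $G(Y)$ and $G^\natural(Z,Y)$ equal $G_0(Y)+o_P(1)$. By (T3), for each fixed $s>0$, the distribution function of $G_0(Y)$ at $t_n\pm s$ stays away from $1-\alpha$. Corollary 5.2(ii) gives $\tau=t_n+o(1)$ and $\tau^\natural=t_n+o_P(1)$. ∎

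*Proof of Theorem 3.2.* **Step 1: pairing $z$ with $-z$.** Fix a small $\varepsilon>0$. Suppose that $t=t_n$ is such that, with probability tending to one,
$$\max_\pm\mathbb P\{G^\diamond(\pm Z,Y)>t+\delta\mid Z\}>\alpha+\varepsilon.\tag{13}$$
Consider the set of $z$ for which (13) holds and $G(z)\vee G(-z)\le t$. It is symmetric and has probability at least $1-2\mathbb P\{G(Y)>t\}-o(1)$. For each $z$ in it, $\pi(\delta)>\alpha+\varepsilon$ at $z$ or at $-z$. By Corollary 5.2(i),
$$c_n^\natural\ge\tfrac12-\mathbb P\{G(Y)>t\}-o(1).\tag{14}$$

**Step 2: the lower bound $1/2-2\alpha$.** Choose $t$ with $\mathbb P\{G(Y)>t\}=2\alpha+3\varepsilon$. Using only the coordinate $J(y)$, we get
$$\max_\pm G^\diamond(\pm z,y)\ge G(y)+|2z^\top B_Jy|.$$
Let $\mathcal E$ be the event that $G(Y)>t$ and $G(Y)+|2Z^\top B_JY|\le t+\delta$.

Since $|\ell_J|\ge1/2$, either $|\ell_J+2B_JY|\ge1/4$ or $|2B_JY|\ge1/4$. The first case contributes at most $C\delta\omega$ to $\mathbb P(\mathcal E)$, by (5). The second contributes at most $4\delta$, by conditioning on $Y$. Thus $\mathbb P(\mathcal E)\to0$.

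The two probabilities in (13) sum to at least $2\alpha+3\varepsilon-\mathbb P(\mathcal E\mid Z)$. So (13) holds, and (14) gives the bound as $\varepsilon\to0$.

**Step 3: the lower bound $1/2-\alpha$.** Suppose $N_n\gg L$, so that $\eta^2L\to0$. Choose $t$ with $\mathbb P\{G(Y)>t\}=\alpha+3\varepsilon$, and fix $R$ with $e^{-R^2/2}\le\varepsilon$. For fixed $z$, put
$$\mathcal A_\pm=\{y:G^\diamond(\pm z,y)\le t+\delta\},\qquad \mathcal A=\{y:G(y)\le t+\delta+\eta R^2+R|2B_{J(y)}z|\}.$$
We have the identity
$$\tfrac12\{V_j^\diamond(z,y+v)+V_j^\diamond(-z,y-v)\}=V_j(y)+v^\top B_jv+2z^\top B_jv.$$
Taking $j=J(y)$ shows that $y\pm v\in\mathcal A_\pm$ and $|v|\le R$ imply $y\in\mathcal A$.

The standard normal density $\phi$ satisfies $\sqrt{\phi(y+v)\phi(y-v)}=\phi(y)e^{-|v|^2/2}$. So (T4) applies to $\phi1_{\mathcal A_+}$, $\phi1_{\mathcal A_-}$ and $\phi(1_{\mathcal A}+\varepsilon)$. It gives
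$$\min_\pm\mathbb P(Y\in\mathcal A_\pm)\le\mathbb P(Y\in\mathcal A)+\varepsilon.$$

The index $J(Y)$ is independent of $Z$. Hence $\mathbb E|2B_{J(Y)}Z|^2\le\eta^2=o(1/L)$, with no logarithmic loss. By (6), at $z=Z$ the right side above equals $1-\alpha-2\varepsilon+o_P(1)$. Thus (13) holds, and (14) gives the bound as $\varepsilon\to0$.

**Step 4: the upper bound.** Suppose $N_n\ll L^2$, so that every fixed $\Theta$ is admissible. Fix $x>\Phi^{-1}(1-\alpha)$ and $b,v>0$. Take
$$\Theta=\{(a,b,-b),\ (a-vx,0,v)\}.$$
Letting $a\to\infty$ in (10), as before, leaves
$$\mathsf S=\xi+\max\{0,v(Z_0-x)\},\qquad \mathsf S^\diamond=\xi'+\max\{bZ_0,v(Y_0-x)\}.$$
Choose $r$ with $\mathbb P(\xi'>r)+1-\Phi(x)<\alpha$. For each value of $Z_0$ and all large $v$,
$$\mathbb P(\mathsf S^\diamond>r+bZ_0\mid Z_0)\le\mathbb P(\xi'>r)+1-\Phi(x+bZ_0/v)<\alpha.$$
Hence $q^\diamond(Z_0)\le r+bZ_0$ for large $v$, while $\mathsf S\to\infty$ on $\{Z_0>x\}$.

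As $v\to\infty$, the upper limit of the coverage is therefore at most $\mathbb P(Z_0\le x,\ \xi\le r+bZ_0)$. This tends to $\Phi(x)-1/2$ as $b\to\infty$. Letting $x\downarrow\Phi^{-1}(1-\alpha)$ gives $1/2-\alpha$. ∎

### 5.6. Proof of results in Section 4

*Proof of Corollary 4.1.* Here $g_j(x)=\mu_j(x_j-\mu_j)$ and $f_j(x,x')=(x_j-\mu_j)(x_j'-\mu_j)$. Since $\sqrt n\,\sigma=\sqrt N\to\infty$, (E) holds with a fixed $K$. Part (i) follows from Theorem 3.1(ii).

For (ii), assume by symmetry that $\mu_1>0$. As a function of the centered observations, $(h-\theta)/\mu_1$ is the kernel (7) with $\nu=d$, $b=v=0$ and $a=M^3/(2\sqrt N)$. The arguments of Section 5.3 are unchanged for $\nu=d$, and they allow $a$ to converge to a finite limit. So (12) gives the first assertion.

If $L\ll N\ll L^3$, then $a\to\infty$ and $a=o(M^2)$. Lemma 5.4 gives $M\{G^\sharp(Z,Y)-G(Z)\}=-a(1+o_P(1))$. Hence $\pi(-\delta)\to0$ in probability, and Corollary 5.2(i) gives $c_n^\sharp\to0$. ∎
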